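\documentclass[review]{elsarticle}
\usepackage[left=3.5cm, right=3.5cm, top=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{remark}{Remark}

\newcommand{\FS}{\mathcal{F}}
\newcommand{\FP}{\mathring{\mathcal{F}}}
\newcommand{\DP}{\overline{\mathring{\mathcal{F}}}}

\begin{document}

\begin{frontmatter}
\title{A pairing proof of the focal point formulas for the conjunctive and disjunctive decompositions of D-S Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Dempster-Shafer Theory (DST), the conjunctive weights of a non-dogmatic mass function on a finite frame are alternating products that can have exponentially many factors. Chaveroche, Davoine and Cherfaoui showed that they can be computed from the intersections of focal sets alone, which they call \textit{focal points}. In this paper, we give a simpler proof of their formulas. When a set is not a focal point, a single state splits the factors of its weight into pairs that cancel, so the weight is 1. Their focal point formula, proxy theorem and recursive formula then follow by substitution. Taking complements gives the same results for the disjunctive weights of a subnormal mass function.
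\end{abstract}
\end{frontmatter}

\section{Introduction}

Dempster-Shafer Theory (DST) \cite{shafer} describes uncertain knowledge by distributing a unit mass over the subsets of a finite set of states $\Omega$. If $\Omega$ itself receives some mass, the same knowledge can be encoded by the weights $w$ of the conjunctive decomposition \cite{smets}. If $\emptyset$ receives some mass, it can be encoded by the weights $v$ of the disjunctive decomposition. The Cautious and Bold fusion rules operate on these weights \cite{denoeux}.

The Fast M\"obius Transform \cite{kennes} obtains all weights in $O(|\Omega|\,2^{|\Omega|})$ operations, however few sets carry mass. Chaveroche, Davoine and Cherfaoui \cite{source} showed that it is enough to work on the intersections of these sets, called \textit{focal points}, for $w$, and on their unions for $v$. Their proof groups the factors of $w(A)$ by commonality expression and derives a recurrence for the total exponent of each group. This is their \textit{focal point formula}. An induction on these exponents gives their \textit{proxy theorem}, from which they deduce that $w=1$ outside the focal points, and finally a \textit{recursive formula}. In \cite{journal}, they extend their approach to M\"obius transforms on partially ordered sets.

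These results can also be derived from Rota's theorem on Galois connections \cite{rota}. The shortest earlier route that we know uses the proof of that theorem by G\"ulen and McCleary \cite[Theorem 3.3 and Proposition 3.5]{gulen}. In DST terms, one builds a second weight function on the lattice of focal points, which is a decomposition in the sense of Grabisch \cite{grabisch}. One then extends it to $2^\Omega$, checks through a closure operator that the extension is a valid decomposition, and identifies it with $w$ by uniqueness.

Here, we read the equality $w(A)=1$ directly from the definition of $w(A)$: if $A$ is not a focal point, its factors cancel two by two. This needs no counting of exponents, no induction, no second weight function and no uniqueness argument. Once this fact comes first, the three formulas of \cite{source} follow by substitution, under their original hypotheses. Cancelling terms that differ by one element is a classical device. It is used in Grimmett's proof of the Hammersley-Clifford theorem \cite{grimmett} and in broken circuit theorems \cite{dohmen}, and it explains the vanishing of the dividends of a null player in a cooperative game (see e.g.\ \cite[Proposition 1]{kroupa}). Our contribution is only to derive the results of \cite{source} from it.

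Section \ref{sec:prelim} fixes the notation. Section \ref{sec:conj} proves the conjunctive results and compares the proof with the earlier ones. Section \ref{sec:disj} deduces the disjunctive results, and Section \ref{sec:concl} concludes.

\section{Preliminary definitions}\label{sec:prelim}

Throughout, $\Omega$ is finite and $\subset$ denotes strict inclusion. For a family $\mathcal{S}$ of subsets of $\Omega$, we write $\mathcal{S}_{\supseteq A}=\{S\in\mathcal{S} : S\supseteq A\}$, and likewise $\mathcal{S}_{\supset A}$, $\mathcal{S}_{\subseteq A}$ and $\mathcal{S}_{\subset A}$. Empty sums are 0 and empty products are 1.

\begin{definition}[\textit{Mass function and focal sets}]
A mass function is a map $m:2^\Omega\to[0,1]$ whose values sum to 1. Its focal sets form the family $\FS=\{F\subseteq\Omega : m(F)\neq0\}$. It is \textit{non-dogmatic} if $\Omega\in\FS$, and \textit{subnormal} if $\emptyset\in\FS$.
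\end{definition}

\subsection{Conjunctive representations}

\begin{definition}[\textit{Commonality function}]
The commonality of $A\subseteq\Omega$ is
\begin{equation}\label{eq:q}
q(A)=\sum_{F\in\FS_{\supseteq A}} m(F).
\end{equation}
\end{definition}

\begin{definition}[\textit{Conjunctive decomposition}]
Let $m$ be non-dogmatic, so that $q\geq m(\Omega)>0$. The conjunctive weight of $A\subseteq\Omega$ is
\begin{equation}\label{eq:w}
w(A)=\prod_{X\supseteq A} q(X)^{(-1)^{|X|-|A|+1}}.
\end{equation}
In particular, $w(\Omega)=q(\Omega)^{-1}$. With this convention, the conjunctive decomposition of Smets \cite{smets} is the identity
\begin{equation}\label{eq:dec}
\forall A\subseteq\Omega,\qquad q(A)=\prod_{X\supseteq A} w(X)^{-1}.
\end{equation}
\end{definition}

\begin{remark}
Eqs.~\eqref{eq:w} and \eqref{eq:dec} are the two standard equivalent definitions of $w$, and both are taken as given in \cite{source}. Their equivalence is ordinary inclusion-exclusion. It holds for every positive function $q$ on $2^\Omega$ and does not involve focal sets. We use no other outside fact.
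\end{remark}

\subsection{Disjunctive representations}

\begin{definition}[\textit{Implicability function and disjunctive weights}]
Let $m$ be subnormal. The implicability and the disjunctive weight \cite{denoeux} of $A\subseteq\Omega$ are
\begin{equation}\label{eq:v}
b(A)=\sum_{F\in\FS_{\subseteq A}} m(F),\qquad
v(A)=\prod_{X\subseteq A} b(X)^{(-1)^{|A|-|X|+1}}.
\end{equation}
\end{definition}

\section{Computation of the conjunctive decomposition on focal points}\label{sec:conj}

\subsection{Focal points}

\begin{definition}[\textit{Focal point} \cite{source}]
A focal point is an intersection of one or more focal sets. The family of all focal points is denoted by $\FP$.
\end{definition}

We need nothing about focal points beyond this definition.

\subsection{Formulas for the conjunctive weight function $w$}

Theorem \ref{thm:suff} is the statement that \cite{source} obtains as a corollary of the focal point formula and the proxy theorem. We prove it directly, and deduce all the formulas from it in Theorem \ref{thm:formulas}.

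\begin{theorem}[\textit{Sufficiency of focal points}]\label{thm:suff}
Let $m$ be non-dogmatic. If $A\subseteq\Omega$ is not a focal point, then $w(A)=1$.
\end{theorem}

\begin{proof}
The family $\FS_{\supseteq A}$ contains $\Omega$, so its intersection is a focal point and is therefore strictly larger than $A$. Hence some state $\omega\notin A$ belongs to every focal set containing $A$.

Split the supersets of $A$ into pairs $\{X,\,X\cup\{\omega\}\}$ with $\omega\notin X$. A focal set containing $X$ contains $A$, hence $\omega$, so $q(X)=q(X\cup\{\omega\})$ by Eq.~\eqref{eq:q}. These two equal numbers have opposite exponents in Eq.~\eqref{eq:w}. Thus every pair cancels, and $w(A)=1$.
\end{proof}

\begin{theorem}[\textit{Focal point formulas}]\label{thm:formulas}
Let $m$ be non-dogmatic and let $A$ be any subset of $\Omega$.
\begin{enumerate}[(a)]
\item \textup{(Recursive formula.)} We have
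\[
w(A)=q(A)^{-1}\prod_{G\in\FP_{\supset A}} w(G)^{-1}.
\]
\item \textup{(Proxy theorem.)} If some $P\in\FP_{\supset A}$ is contained in every member of $\FP_{\supset A}$, then
\[
w(A)=q(A)^{-1}\,q(P).
\]
\item \textup{(Focal point formula.)} We have
\[
w(A)=q(A)^{-1}\prod_{F\in\FP_{\supset A}} q(F)^{e_{A,F}},
\qquad\text{where}\quad
e_{A,F}=1-\sum_{\substack{B\in\FP_{\supset A}\\ B\subset F}} e_{A,B}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:suff}, any factor of Eq.~\eqref{eq:dec} indexed by a set outside $\FP$ may be deleted. Deleting those with $X\supset A$ and solving for $w(A)$ gives (a), as in \cite{source}. Deleting all of them gives
\begin{equation}\label{eq:short}
\forall F\subseteq\Omega,\qquad q(F)=\prod_{G\in\FP_{\supseteq F}} w(G)^{-1}.
\end{equation}

Under the hypothesis of (b), we have $\FP_{\supset A}=\FP_{\supseteq P}$. So the product in (a) equals $q(P)$ by Eq.~\eqref{eq:short}.

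For (c), the definition of the exponents says that, for each $G\in\FP_{\supset A}$, the numbers $e_{A,F}$ with $F\in\FP_{\supset A}$ and $F\subseteq G$ sum to 1. Substituting Eq.~\eqref{eq:short} and collecting the powers of each $w(G)$, we get
\[
\prod_{F\in\FP_{\supset A}} q(F)^{e_{A,F}}
=\prod_{F\in\FP_{\supset A}}\ \prod_{G\in\FP_{\supseteq F}} w(G)^{-e_{A,F}}
=\prod_{G\in\FP_{\supset A}} w(G)^{-1},
\]
which is the product in (a).
\end{proof}

The proof of the conjunctive results is now complete. The rest of this section illustrates it and comments on it.

\begin{example}[\textit{Two overlapping focal sets}]
Let $\Omega=\{1,2,3\}$ and $\FS=\{\{1,2\},\{1,3\},\Omega\}$, so that $\FP=\FS\cup\{\{1\}\}$. Every focal set containing $\{2\}$ also contains the state $\omega=1$, and the pairing reads
\[
w(\{2\})=\frac{q(\{1,2\})}{q(\{2\})}\cdot\frac{q(\{2,3\})}{q(\Omega)}=1\cdot 1.
\]
For the focal point $\{1\}$, the exponents in (c) are $1$, $1$ and $-1$, so
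\[
w(\{1\})=\frac{q(\{1,2\})\,q(\{1,3\})}{q(\{1\})\,q(\Omega)}.
\]
\end{example}

\begin{remark}
The operation counts of \cite{source} follow. To list $\FP$, start from the family $\{\Omega\}$ and, for each focal set in turn, add its intersections with the sets already listed. This takes at most $|\FS|\,|\FP|$ intersections. Evaluating Eq.~\eqref{eq:q} and formula (a) on $\FP$, by decreasing cardinality, then takes $O(|\FP|^2)$ inclusion tests and arithmetic operations.
\end{remark}

\subsection{Comparison with earlier proofs}

In \cite{source}, the results are proved in the order (c), (b), Theorem \ref{thm:suff}, (a). All of them therefore depend on the interpretation of $e_{A,F}$ as a signed count of subsets, and (b) requires an induction showing that every exponent but one vanishes. Above, the exponents appear only in (c), and only their defining recurrence is used.

The route through \cite{gulen}, written multiplicatively and specialized to our setting, reaches Theorem \ref{thm:suff} in four steps:
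\begin{enumerate}[1.]
\item Define the closure $c(X)=\bigcap\FS_{\supseteq X}$, and check that $X$ and $c(X)$ have the same commonality and lie in the same focal points.
\item Construct by recursion a function $u$ on $\FP$ that satisfies Eq.~\eqref{eq:short}, in place of $w$, at every focal point.
\item Extend $u$ by 1, and use step 1 to verify that it satisfies Eq.~\eqref{eq:dec} at every subset of $\Omega$.
\item Conclude that $u=w$, because Eq.~\eqref{eq:dec} has only one solution.
\end{enumerate}
The pairing proof keeps only a fragment of step 1, namely the choice of one state in $c(A)\setminus A$ for the one set $A$ under study. It replaces steps 2 to 4 by the cancellation of equal factors. In exchange, it relies on the Boolean structure of $2^\Omega$, whereas \cite{journal,gulen} also treat other partially ordered sets.

\begin{remark}
The gain does not come from having both Eq.~\eqref{eq:w} and Eq.~\eqref{eq:dec} available, since the same state $\omega$ proves Theorem \ref{thm:suff} from Eq.~\eqref{eq:dec} alone. Suppose that $A$ is maximal for inclusion among the sets outside $\FP$ whose weight is not 1. Eq.~\eqref{eq:dec} gives
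\[
1=\frac{q(A\cup\{\omega\})}{q(A)}=\prod_{X\supseteq A,\ \omega\notin X} w(X).
\]
No set $X$ in this product is a focal point, because all its focal supersets contain $\omega$. By maximality, the product equals $w(A)$, a contradiction. The proof of Theorem \ref{thm:formulas} makes no other use of Eq.~\eqref{eq:w}.
\end{remark}

\section{Transposition to the disjunctive decomposition}\label{sec:disj}

\subsection{Dual focal points}

\begin{definition}[\textit{Dual focal point} \cite{source}]
A dual focal point is a union of one or more focal sets. The family of all dual focal points is denoted by $\DP$.
\end{definition}

\subsection{Formulas for the disjunctive weight function $v$}

\begin{corollary}[\textit{Dual focal point formulas}]
Let $m$ be subnormal. Then $v(A)=1$ whenever $A\notin\DP$. Moreover, for every $A\subseteq\Omega$,
\[
v(A)=b(A)^{-1}\prod_{G\in\DP_{\subset A}} v(G)^{-1}
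=b(A)^{-1}\prod_{F\in\DP_{\subset A}} b(F)^{\bar e_{A,F}},
\]
where
\[
\bar e_{A,F}=1-\sum_{\substack{B\in\DP_{\subset A}\\ B\supset F}} \bar e_{A,B}.
\]
If some $P\in\DP_{\subset A}$ contains every member of $\DP_{\subset A}$, then $v(A)=b(A)^{-1}\,b(P)$.
\end{corollary}

\begin{proof}
Write $X^c=\Omega\setminus X$. The mass function $m'(X)=m(X^c)$ is non-dogmatic. Let $q'$, $w'$ and $e'$ be its commonalities, weights and exponents. By De Morgan's laws, its focal points are the complements of the members of $\DP$. Complementation reverses inclusion, so $q'(X^c)=b(X)$, and $e'_{A^c,F^c}$ satisfies the recurrence that defines $\bar e_{A,F}$. Since $|X^c|-|A^c|=|A|-|X|$, Eqs.~\eqref{eq:w} and \eqref{eq:v} give $w'(A^c)=v(A)$. The claims are thus Theorems \ref{thm:suff} and \ref{thm:formulas} applied to $m'$ and $A^c$.
\end{proof}

\section{Conclusion and perspectives}\label{sec:concl}

For a non-dogmatic mass function on a finite frame, the formulas of \cite{source} rest on one observation: a set that is not a focal point misses a state shared by all its focal supersets, and this state pairs off the factors of its weight. The disjunctive formulas, for a subnormal mass function, are the same statements read on complements.

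The proof of Theorem \ref{thm:formulas} uses only the fact that $w=1$ outside $\FP$. Its three formulas therefore remain true when $\FP$ is replaced by any family containing all sets of weight different from 1, whether or not that family is closed under intersection. This may be useful after a fusion performed on weights, when such a family is known in advance.

\end{document}
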